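\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[onehalfspacing]{setspace}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Hb}{\overline{H}}

\begin{document}
\title{How Much Dependence Breaks Cluster-Robust Inference?\\ Sharp Thresholds under Power-Law Cluster Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heavy-tailed cluster sizes need not break cluster-robust inference. We find how much within-cluster dependence has to accompany them. Consider i.i.d.\ clusters of identically distributed observations, with nondegenerate scores and more than two moments for both scores and regressors. Cluster sizes are independent of the observations and have a Pareto tail with exponent $\beta>1$. Suppose that the log copula density of $n$ scores in a cluster is at most a multiple of $n^\kappa$, where $0\le\kappa\le1$. The conventional $t$-statistic is asymptotically standard normal under every such law if and only if $\kappa\le\beta-1$. Above this threshold, we construct a fixed law under which a true null is rejected with probability tending to one along a subsequence, although the largest cluster score is negligible. Weighting cluster $g$ by $N_g^{-\gamma}$, $0\le\gamma\le1$, restores the guarantee if and only if $\gamma\ge(1+\kappa-\beta)/2$. If only the total correlation is bounded and the scores have tail exponent $\alpha>2$, the conventional guarantee holds for $\beta>1+2/\alpha$ and fails for $\beta<1+2/\alpha$. We also show that a copula density bounded by $M$ inflates a variance by a factor of at most $(2+o(1))\log M$ as $M\to\infty$, and that the constant $2$ is optimal.
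\end{abstract}

\section{Introduction}

A few large clusters can invalidate cluster-robust (CR) standard errors. Sasaki and Wang (2022), henceforth SW, locate the danger at cluster sizes $N_g$ whose tail exponent $\beta$ is below two. They show that this possibility cannot be excluded for the 51 U.S.\ states. Their remedy, the weighted CR (WCR) method, gives cluster $g$ the weight $1/N_g$.

Size cannot be the whole explanation. If the observations are independent, the cluster score has a finite variance for every $\beta>1$. If they share a cluster effect, its variance is infinite for $\beta<2$. SW measure dependence by the copula density of the scores in a cluster. We ask how large this density must be before the conventional methods fail, and how far the weight $1/N_g$ can be relaxed.

We work with i.i.d.\ clusters, identically distributed observations, independent cluster sizes with $\beta>1$, and the moment and nondegeneracy conditions of Assumption \ref{a:main}. Let the log copula density of $n$ scores be at most a multiple of $D(n)$, where $D$ is nondecreasing and $1\le D(n)\le n$. Our main result is a dichotomy. If
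\[
\sup_n\; n\,D(n)\,\P(N_g>n)<\infty,
\]
then the conventional analytic and jackknife $t$-statistics are asymptotically standard normal under every such law. Otherwise there is one such law, in the intercept-only model, under which they diverge along a subsequence. No intermediate case occurs. The same dichotomy holds for the weights $N_g^{-\gamma}$, with the factor $n$ replaced by $n^{1-2\gamma}$.

This has two consequences for the results of SW. First, if their bound on the copula density is uniform in $n$, then the conventional methods are \emph{valid} for all $\beta>1$. A counterexample needs a log density that outgrows $n^{\beta-1}$ under a Pareto tail. Second, under a Pareto tail and $D(n)=n^\kappa$, the exponent one in their weights can be lowered to $\max\{0,(1+\kappa-\beta)/2\}$ and no further.

We also bound the log density in $L^q$ rather than everywhere. For large $q$, the threshold is unchanged. For small $q$, it moves, and the tail exponent $\alpha$ of the individual scores enters. With bounded total correlation, it is $\beta=1+2/\alpha$. For small $q$ we do not settle the boundary itself.

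\section{Relation to the Literature}

Djogbenou, MacKinnon, and Nielsen (2019) and Hansen and Lee (2019) give sufficient conditions for CR inference under arbitrary within-cluster dependence. When the score variance is of the order of the sample size $N$, their size restrictions require $\max_gN_g^2/N\to0$, which fails for $\beta<2$. Kojevnikov and Song (2023) prove impossibility results for clusters that hold a nonvanishing share of the sample. In our setting, every share vanishes.

Closest to this article are SW and its successor, Chiang, Sasaki, and Wang (2025). The latter assumes that the cluster score is attracted to a stable law with index in $(1,2]$. It proves that the $t$-statistic is then asymptotically normal if and only if the index is two. We assume no domain of attraction. On one side of our threshold, we derive attraction to the normal law from primitive conditions. On the other side, we construct laws that their characterization does not cover.

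Yomakou, Taamouti, and Tsyawo (2026) extend inverse-size weighting to Z-estimators. They remark that lighter weights may be admissible under restrictions on dependence. We find the lightest power weights for linear regression under the restrictions studied here. Dey, Basak, and Das (2026) test how within-cluster dependence grows with cluster size.

Our tools have several sources. The upper bounds combine an exponential inequality of Delyon (2009) with the method of mixtures (de la Pe\~na, Klass, and Lai, 2004). They also use a change of measure to the product of the marginals, which Esposito and Mondelli (2023) apply to functions with bounded differences. The counterexamples hide a rare event from the sample, as in Bahadur and Savage (1956), and repeat it on widely separated scales, as in Doeblin (1940). Rare common tail events also appear in worst-case risk aggregation (De Vecchi, Nendel, and Vanduffel, 2026). Here the construction must keep the marginal law fixed, be consistent across all cluster sizes, and respect the bound on the copula.

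\section{Review of the Methods and a Measure of Dependence}

Consider the model $Y_{gi}=X_{gi}'\theta+U_{gi}$ for $i\le N_g$ and $g\le G$. Write $\Xi_g=\sum_iX_{gi}X_{gi}'$ and $S_g=\sum_iX_{gi}U_{gi}$. For a fixed $\gamma\in[0,1]$, let
\[
\widehat\theta=\Big(\sum_gN_g^{-\gamma}\Xi_g\Big)^{-1}\sum_gN_g^{-\gamma}\sum_iX_{gi}Y_{gi},
\qquad
\widehat\Psi_g=N_g^{-\gamma}\sum_iX_{gi}(Y_{gi}-X_{gi}'\widehat\theta).
\]
The analytic and jackknife variance estimators are
\[
\Big(\sum_gN_g^{-\gamma}\Xi_g\Big)^{-1}\Big(\sum_g\widehat\Psi_g\widehat\Psi_g'\Big)\Big(\sum_gN_g^{-\gamma}\Xi_g\Big)^{-1}
\quad\text{and}\quad
\sum_g(\widehat\theta_{-g}-\widehat\theta)(\widehat\theta_{-g}-\widehat\theta)',
\]
where $\widehat\theta_{-g}$ omits cluster $g$. The case $\gamma=0$ is the conventional CR method, and $\gamma=1$ is the WCR method. Fix a coordinate $j$, and let $t_G$ be $\widehat\theta_j-\theta_j$ divided by its standard error. Every statement about $t_G$ holds for both variance estimators. Adjustment factors that tend to one do not affect the results.

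\begin{assumption}\label{a:main}
The clusters are i.i.d., and the following hold.
\begin{enumerate}
\item Cluster $g$ consists of the first $N_g\ge1$ terms of a sequence $(X_{gi},U_{gi})_{i\ge1}$ of identically distributed vectors. The size $N_g$ is independent of this sequence.
\item The tail $\Hb(n)=\P(N_g>n)$ is regularly varying with index $-\beta$, where $\beta>1$.
\item $\E[X_{gi}U_{gi}]=0$, the matrix $Q=\E[X_{gi}X_{gi}']$ is nonsingular, and $\E\|X_{gi}\|^{2+\eta}<\infty$ for some $\eta>0$. For some $\alpha\in(2,\infty]$, we have $\E\|X_{gi}U_{gi}\|^s<\infty$ for all $0<s<\alpha$.
\item The $j$-th coordinate of $Q^{-1}S_g$ is not almost surely zero.
\end{enumerate}
\end{assumption}

Parts 1 and 2 follow the sampling scheme of SW. Part 3 allows their regularly varying scores as well as thin tails. We say that the sizes have a \emph{Pareto tail} if $n^\beta\Hb(n)$ has a positive finite limit.

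Let $Z_i$ be one coordinate of $X_{gi}U_{gi}$. Let $c_n$ be the density of $(Z_1,\dots,Z_n)$ with respect to the product of its marginals. For a continuous marginal $F$, this is the copula density evaluated at $(F(Z_1),\dots,F(Z_n))$. For $q\in[1,\infty]$, define
\[
I_q(n)=\big\|\log_+c_n(Z_1,\dots,Z_n)\big\|_q,
\]
maximized over the coordinates of the score. The norm is taken under the true law, and $I_q(n)=\infty$ if a density does not exist.

Thus $I_\infty(n)$ is the logarithm of the best bound on the copula density. At the other end, $I_1(n)$ is within $1/e$ of the largest total correlation $\E[\log c_n]$, which is the Kullback--Leibler divergence from independence. A fixed Gaussian cluster effect has $I_1(n)$ of order $n$.

\section{What a Bounded Copula Density Allows}

A density bounded by $M$ obviously inflates the variance of a sum by at most the factor $M$. The true factor is logarithmic, even with no moment beyond the second.

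\begin{theorem}\label{t:var}
Let $Z_1,\dots,Z_n$ have finite variances and arbitrary marginals. Suppose that their joint law has a density bounded by $M\ge1$ with respect to the product of the marginals. Then
\[
\Var\Big(\sum_iZ_i\Big)\le\big\{2\log M+\log(1+\log M)+5\big\}\sum_i\Var(Z_i).
\]
Any factor that is valid for all $n$ and all marginals is at least $2\log M-\log\log M-O(1)$ as $M\to\infty$.
\end{theorem}

\noindent The proof is in Appendix \ref{p:var}.

\begin{remark}[The Tail of the Cluster Score]
Theorem 1 of SW states that the cluster sum has tail exponent $\beta$ when $\beta<\min\{2,\alpha\}$. It is presented for nonnegative summands and is said to extend to summands with a negligible left tail. Regression scores have mean zero. For them, if $\alpha>2$ and the copula density is bounded uniformly in $n$, even the obvious factor $M$ gives $\E\|S_g\|^2<\infty$. The stated tail exponent therefore cannot hold in this case. The divergence of $\max_gN_g^2/N$ and the cluster-effect example in their Section 7 are unaffected.
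\end{remark}

\section{The Threshold for Failure}

We now let the bound grow with $n$. We say that a law \emph{breaks} the $t$-test if there are integers $G_k\to\infty$ such that, for samples of $G_k$ clusters from this law,
\begin{equation}\label{e:break}
t_{G_k}\stackrel{p}{\to}-\infty
\qquad\text{and}\qquad
\frac{\max_g\|\widehat\Psi_g\|^2}{\sum_g\|\widehat\Psi_g\|^2}\stackrel{p}{\to}0.
\end{equation}
The law itself does not vary with $k$. By the first limit, a two-sided test has asymptotic size one for any critical values that are bounded in probability. By the second, no dominant score warns of the failure. Below, $\alpha/(\alpha-2)$ is read as one when $\alpha=\infty$.

\begin{theorem}\label{t:main}
Fix $\gamma\in[0,1]$, a size distribution satisfying Assumption \ref{a:main}.2, and a nondecreasing function $D$ with $1\le D(n)\le n$. Define
\[
\Gamma=\sup_{n\ge1}\;n^{1-2\gamma}D(n)\Hb(n).
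\]
\begin{enumerate}
\item[(i)] Suppose that $\Gamma<\infty$. If Assumption \ref{a:main} holds and $I_q(n)=O(D(n))$ for some $q>\alpha/(\alpha-2)$, then $t_G\stackrel{d}{\to}\mathcal N(0,1)$.
\item[(ii)] Suppose that $\Gamma=\infty$. Let $F$ be any continuous distribution with mean zero and a finite moment of some order above two. There is a law satisfying Assumption \ref{a:main}, with this size distribution, $X_{gi}=1$, $U_{gi}\sim F$, and $I_\infty(n)\le D(n)$ for all $n$, that breaks the $t$-test.
\end{enumerate}
\end{theorem}

\noindent The proof is in Appendices \ref{p:valid} and \ref{p:fail}.

For a Pareto tail and $D(n)=n^\kappa$, the condition $\Gamma<\infty$ reads
\begin{equation}\label{e:threshold}
\kappa\le\beta-1+2\gamma .
\end{equation}
The boundary belongs to the valid side. A uniformly bounded copula density corresponds to $\kappa=0$, which is safe for every $\beta>1$.

The mechanism is as follows. Dependence of amount $D(n)$ lets the sum of $n$ scores move by about $\sqrt{nD(n)}$. We make this move large, positive, and rare. A small negative move in the other large clusters keeps the mean at zero. At suitable sample sizes, the rare move is unlikely to be observed. The small moves then add up to a bias that dominates the standard error, while contributing almost nothing to that standard error.

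\begin{remark}[Vanishing Correlation]
The errors in part (ii) may be Gaussian or bounded. If $D(n)=o(n)$, Theorem \ref{t:var} shows that the average pairwise correlation among $n$ errors in a cluster tends to zero. Failure thus requires neither heavy-tailed errors nor a persistent intra-cluster correlation.
\end{remark}

\begin{remark}[Outside the Stable Domains]
For a centered variable attracted to a stable law with index in $(1,2]$, the self-normalized sum converges in distribution (Logan, Mallows, Rice, and Shepp, 1973; Gin\'e, G\"otze, and Mason, 1997). In part (ii), it diverges along a subsequence. Power-law sizes therefore do not by themselves place the cluster score in the domains assumed by Chiang, Sasaki, and Wang (2025).
\end{remark}

The restriction on $q$ in part (i) cannot be dropped. A bound in a weaker norm permits strong dependence on a rare event. The effect of that event depends on the tail of the individual scores.

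\begin{theorem}\label{t:kl}
Fix $\gamma,\kappa\in[0,1]$, $\alpha\in(2,\infty)$, $q\in[1,\alpha/(\alpha-2)]$, and a size distribution satisfying Assumption \ref{a:main}.2. Define
\[
\chi=\beta+2\gamma+q(1-\kappa)(1-2/\alpha).
\]
\begin{enumerate}
\item[(i)] Suppose that $\chi>2$. If Assumption \ref{a:main} holds with this $\alpha$ and $I_q(n)=O(n^\kappa)$, then $t_G\stackrel{d}{\to}\mathcal N(0,1)$.
\item[(ii)] Suppose that $\chi<2$. Let $F$ be continuous, with mean zero, finite moments of all orders below $\alpha$, and $1-F$ regularly varying with index $-\alpha$. For every $\epsilon>0$, there is a law satisfying Assumption \ref{a:main}, with this size distribution, $X_{gi}=1$, $U_{gi}\sim F$, and $I_q(n)\le\epsilon n^\kappa$ for all $n$, that breaks the $t$-test.
\end{enumerate}
\end{theorem}

\noindent The proof is also in Appendices \ref{p:valid} and \ref{p:fail}.

Take $q=1$ and $\kappa=\gamma=0$. Bounded total correlation guarantees the conventional methods when $\beta>1+2/\alpha$. When $\beta<1+2/\alpha$, they can have size one even though the total correlation of the entire infinite sequence is at most $\epsilon$. At $q=\alpha/(\alpha-2)$, the line $\chi=2$ coincides with the boundary in \eqref{e:threshold}.

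\section{Example: The 51 States Revisited}

SW fit the exponent $1.76$ to the state sample sizes in the PSID. For illustration, suppose that Assumption \ref{a:main} holds with a Pareto tail of exactly this exponent. The conventional methods are then asymptotically valid if $I_\infty(n)=O(n^{0.76})$, and no larger power gives this guarantee. They are also valid under bounded total correlation if $\alpha>2/0.76\approx2.63$. When $I_\infty(n)$ may be of order $n$, the weight $N_g^{-0.12}$ suffices, and no smaller exponent does. These are large-$G$ statements. They do not measure the accuracy of any method at $G=51$.

\section{Summary and Discussions}

Under Assumption \ref{a:main} and a Pareto tail, the critical exponent for conventional CR inference is $\beta=1+\kappa$, where $n^\kappa$ bounds the growth of the log copula density. The exponent two of SW is the endpoint $\kappa=1$. Weighting by $N_g^{-\gamma}$ lowers the critical exponent by exactly $2\gamma$. If the log density is bounded only on average, the tail of the scores matters as well.

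Three limits should be kept in mind. First, our validity results hold for each fixed law, and we do not claim uniformity over laws. Second, the thresholds describe the worst case in a class. Since $I_q$ also counts harmless dependence, such as short-memory serial correlation, a particular law beyond the threshold need not cause failure. Third, the case $\chi=2$ of Theorem \ref{t:kl} is not settled here.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bahadur, R. R., and L. J. Savage (1956): ``The nonexistence of certain statistical procedures in nonparametric problems,'' \emph{Annals of Mathematical Statistics}, 27, 1115--1122.
\item Chiang, H. D., Y. Sasaki, and Y. Wang (2025): ``Genuinely robust inference for clustered data,'' arXiv:2308.10138v6.
\item de la Pe\~na, V. H., M. J. Klass, and T. L. Lai (2004): ``Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws,'' \emph{Annals of Probability}, 32, 1902--1933.
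\item Delyon, B. (2009): ``Exponential inequalities for sums of weakly dependent variables,'' \emph{Electronic Journal of Probability}, 14, 752--779.
\item De Vecchi, C., M. Nendel, and S. Vanduffel (2026): ``Hidden dependence and aggregate tail risk,'' arXiv:2606.30193.
\item Dey, S., G. K. Basak, and S. Das (2026): ``Testing cross-sectional dependence in clustered data,'' arXiv:2611.20009.
\item Djogbenou, A. A., J. G. MacKinnon, and M. \O. Nielsen (2019): ``Asymptotic theory and wild bootstrap inference with clustered errors,'' \emph{Journal of Econometrics}, 212, 393--412.
\item Doeblin, W. (1940): ``Sur l'ensemble de puissances d'une loi de probabilit\'e,'' \emph{Studia Mathematica}, 9, 71--96.
\item Esposito, A. R., and M. Mondelli (2023): ``Concentration without independence via information measures,'' arXiv:2303.07245.
\item Gin\'e, E., F. G\"otze, and D. M. Mason (1997): ``When is the Student $t$-statistic asymptotically standard normal?'' \emph{Annals of Probability}, 25, 1514--1531.
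\item Hansen, B. E., and S. Lee (2019): ``Asymptotic theory for clustered samples,'' \emph{Journal of Econometrics}, 210, 268--290.
\item Kojevnikov, D., and K. Song (2023): ``Some impossibility results for inference with cluster dependence with large clusters,'' arXiv:2109.03971.
\item Logan, B. F., C. L. Mallows, S. O. Rice, and L. A. Shepp (1973): ``Limit distributions of self-normalized sums,'' \emph{Annals of Probability}, 1, 788--809.
\item Sasaki, Y., and Y. Wang (2022): ``Non-robustness of the cluster-robust inference: with a proposal of a new robust method,'' arXiv:2210.16991.
\item Yomakou, A. M., A. Taamouti, and E. S. Tsyawo (2026): ``Z-estimation under unignorably large clusters,'' arXiv:2611.10925.
\end{list}

\appendix
\section*{Appendix}
The letter $C$ denotes a finite constant that may differ between occurrences. It never depends on $n$, $m$, $t$, or $G$. We write $\Psi_g=N_g^{-\gamma}S_g$ for the weighted cluster score.

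\section{Proofs}

\subsection{Proof of Theorem \ref{t:var}}\label{p:var}

\paragraph{Step 1: an exponential bound.}
Center the variables and scale them so that $\sum_i\E Z_i^2=1$; the case of zero total variance is trivial. Let $\Pi$ be the product of the marginals, and let $c$ be the density of the true law with respect to $\Pi$. For $\varepsilon\in(0,1]$, put
\[
S=\sum_iZ_i,\qquad A=\sum_iZ_i^2,\qquad W=\frac{A+2+\varepsilon}{3},\qquad T^2=\frac{S^2}{W}.
\]
The Cauchy--Schwarz inequality gives $T^2\le3n$.

Delyon's inequality states that $e^{x-x^2/6}\le1+x+x^2/3$ for all real $x$. It holds because $\log(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Hence
\begin{equation}\label{e:delyon}
\E\exp(\lambda Z_i-\lambda^2Z_i^2/6)\le\exp(\lambda^2\E Z_i^2/3)\qquad\text{for all }\lambda\in\mathbb R .
\end{equation}
Multiplying over $i$ yields $\E_\Pi\exp(\lambda S-\lambda^2W/2)\le\exp(-\lambda^2\varepsilon/6)$. Integrate over $\lambda$, using
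\[
\int\exp(\lambda S-\lambda^2W/2)\,d\lambda=\sqrt{2\pi/W}\,e^{T^2/2}.
\]
This gives $\E_\Pi[e^{T^2/2}\sqrt{\varepsilon/(3W)}]\le1$. Set $R=c^{-1}e^{T^2/2}\sqrt{\varepsilon/(3W)}$. Under the true law,
\begin{equation}\label{e:rep}
T^2=2\log c+\log(3W/\varepsilon)+2\log R,\qquad\E R\le1 .
\end{equation}
So far, we have not used a bound on $c$.

Now let $L=\log M$, $\varepsilon=1/(1+L)$, and $y=2L+\log(1+L)$. Since $\E[3W]\le4$, Jensen's inequality in \eqref{e:rep} gives
\begin{equation}\label{e:plain}
\E T^2\le y+\log4 .
\end{equation}

\paragraph{Step 2: the same bound after size-biasing.}
Define two probability measures on pairs $(i,z)$ by $\widetilde\P(i,dz)=z_i^2\,\P(dz)$ and $\widetilde\Pi(i,dz)=z_i^2\,\Pi(dz)$. They satisfy $\widetilde\P\le M\widetilde\Pi$. Apply \eqref{e:delyon} to the coordinates other than $i$, and use $x-x^2/12\le3$ for coordinate $i$. We obtain
\[
\E_\Pi\big[\exp(\lambda S-\lambda^2W/2)\mid Z_i\big]\le\exp\{3-\lambda^2(Z_i^2+2\varepsilon)/12\}.
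\]
Integration over $\lambda$ gives $\E_\Pi[e^{T^2/2}\sqrt{(Z_i^2+2\varepsilon)/(6W)}\mid Z_i]\le e^3$. The mean of the same variable under $\widetilde\P$ is therefore at most $e^{3+L}$. Two applications of Jensen's inequality yield
\[
\E[AT^2]=\widetilde\E T^2\le2L+6+\log\widetilde\E\Big[\frac{6W}{Z_i^2+2\varepsilon}\Big]
=2L+6+\log\E[6WJ],
\]
where $J=\sum_iZ_i^2/(Z_i^2+2\varepsilon)$.

The terms of $J$ lie in $[0,1]$, and $\E J\le1/(2\varepsilon)$. Under $\widetilde\Pi$, given $i$, the other terms are independent and have their original laws. Since $e^x\le1+2x$ on $[0,1]$, we have $\E_{\widetilde\Pi}e^J\le e^{1+1/\varepsilon}$. Thus
\[
\E[AJ]=\widetilde\E J\le L+1+1/\varepsilon=2(1+L).
\]
It follows that $\E[6WJ]=2\E[AJ]+2(2+\varepsilon)\E J\le7(1+L)$, and so
\begin{equation}\label{e:biased}
\E[AT^2]\le y+6+\log7 .
\end{equation}
Combining \eqref{e:plain} and \eqref{e:biased}, and using $\varepsilon y\le2+1/e$, we conclude that
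\[
\E S^2=\frac{\E[AT^2]+(2+\varepsilon)\E T^2}{3}
\le y+\frac{\varepsilon y+6+\log7}{3}+\log4\le y+5 .
\]

\paragraph{Step 3: sharpness.}
Let $\Phi$ be the standard normal distribution function. Take $z>0$ with $2\{1-\Phi(z)\}>1/M$. Condition $n$ independent fair signs on the event $|S|\ge z\sqrt n$. By symmetry, the marginals are unchanged. By the central limit theorem, the density is at most $M$ for large $n$. Moreover, $\Var(S)\ge z^2n$. By Mills' ratio, the supremum of the admissible values of $z^2$ is $2\log M-\log\log M+O(1)$. \qed

\subsection{Proof of Theorems \ref{t:main}(i) and \ref{t:kl}(i)}\label{p:valid}

The first lemma turns a bound on dependence into a bound on a moment above the second.

\begin{lemma}\label{l:moment}
Let Assumption \ref{a:main} hold, and fix a finite $p>\alpha/(\alpha-2)$. There is $r>2$ such that each coordinate of the score satisfies, for all $n$,
\[
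\Big\|\sum_{i\le n}Z_i\Big\|_r^2\le
\begin{cases}
Cn\{1+I_q(n)\}&\text{if }q\ge p,\\
Cn^{2-q/p}\{1+I_q(n)\}^{q/p}&\text{if }1\le q<p.
\end{cases}
\]
\end{lemma}

\begin{proof}
We may assume that $\sigma^2=\Var(Z_1)>0$ and $I_q(n)<\infty$. Apply \eqref{e:rep} with $\varepsilon=1$ to the variables $Z_i/(\sigma\sqrt n)$. Markov's inequality gives $\P(\log R>x)\le e^{-x}$ and $\P(\log(3W)>x)\le4e^{-x}$. Hence $\|T^2\|_b\le2I_b(n)+C_b$ for every finite $b\ge1$.

If $q\ge p$, it follows that $\|T^2\|_p\le C\{1+I_q(n)\}$. If $q<p$, the bound $T^2\le3n$ gives
\[
\|T^2\|_p\le(3n)^{1-q/p}\|T^2\|_q^{q/p}\le Cn^{1-q/p}\{1+I_q(n)\}^{q/p}.
\]
Choose $s\in(2,\alpha)$ with $1/p+2/s<1$, and define $r>2$ by $2/r=1/p+2/s$. In the original units,
\[
\Big(\sum_iZ_i\Big)^2=T^2\Big(n\sigma^2+\frac13\sum_iZ_i^2\Big).
\]
The inequalities of H\"older and Minkowski now give $\|\sum_iZ_i\|_r^2\le\frac43n\|Z_1\|_s^2\,\|T^2\|_p$.
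\end{proof}

\begin{lemma}\label{l:clt}
Let Assumption \ref{a:main} hold. Let $\Delta$ be nondecreasing with $1\le\Delta(n)\le n$ and $\sup_nn^{1-2\gamma}\Delta(n)\Hb(n)<\infty$. Suppose that, for some $r>2$, each coordinate of the score satisfies $\|\sum_{i\le n}Z_i\|_r^2\le Cn\Delta(n)$ for all $n$. Then $t_G\stackrel{d}{\to}\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
\emph{The tail of the score.} We first show that
\begin{equation}\label{e:weak}
\P(\|\Psi_g\|>t)\le Ct^{-2}\qquad\text{for all }t>0.
\end{equation}
Put $B(n)^2=n^{1-2\gamma}\Delta(n)$. Since $N_g$ is independent of the sequence, $\E[\|\Psi_g\|^r\mid N_g]\le CB(N_g)^r$. If $\gamma\ge1/2$, then $B(n)^2\le n$. In that case, $\E\|\Psi_g\|^2\le C\E N_g<\infty$, and \eqref{e:weak} follows.

If $\gamma<1/2$, then $B$ increases to infinity. Let $n_t$ be the least $n$ with $B(n)>t$. By regular variation,
\[
\P(B(N_g)>t)=\Hb(n_t-1)\le C\Hb(n_t)\le CB(n_t)^{-2}\le Ct^{-2}.
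\]
The conditional Markov inequality and $r>2$ then give
\[
\P(\|\Psi_g\|>t)\le C\,\E\min\{1,B(N_g)^r/t^r\}
=Ct^{-r}\int_0^tru^{r-1}\P(B(N_g)>u)\,du\le Ct^{-2}.
\]

\emph{The self-normalized sum.} Let $Q_\gamma=\E[N_g^{1-\gamma}]Q$, and let $\xi_g$ be the $j$-th coordinate of $Q_\gamma^{-1}\Psi_g$. It has mean zero and is not degenerate. We claim that
\[
\frac{t^2\P(|\xi_g|>t)}{\E[\xi_g^2\mathbf 1\{|\xi_g|\le t\}]}\to0\qquad\text{as }t\to\infty.
\]
If $\E\xi_g^2<\infty$, the numerator tends to zero and the denominator has a positive limit. If $\E\xi_g^2=\infty$, the numerator is bounded by \eqref{e:weak} and the denominator diverges. This proves the claim.

The claim is L\'evy's criterion for the domain of attraction of the normal law. For centered i.i.d.\ variables in this domain,
\begin{equation}\label{e:selfnorm}
\sum_g\xi_g\Big/\Big(\sum_g\xi_g^2\Big)^{1/2}\stackrel{d}{\to}\mathcal N(0,1);
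\end{equation}
see Gin\'e, G\"otze, and Mason (1997). Also, $\liminf_GG^{-1}\sum_g\xi_g^2>0$ almost surely.

\emph{The estimation error.} Choose $b$ with $1<b<\min\{\beta,2,1+\eta/2\}$, and set $\tau=1-1/b$. Minkowski's inequality and the independence of $N_g$ give $\E\|\Xi_g\|^b<\infty$. By \eqref{e:weak}, $\E\|\Psi_g\|^{2/(1+\tau)}<\infty$. Let $\widehat Q=G^{-1}\sum_gN_g^{-\gamma}\Xi_g$. The Marcinkiewicz--Zygmund law and the monotonicity of $\ell^p$ norms yield
\begin{gather*}
\widehat Q-Q_\gamma=O_p(G^{-\tau}),\qquad
\Big(\sum_g\|\Xi_g\|^2\Big)^{1/2}=O_p(G^{1-\tau}),\\
\Big\|\sum_g\Psi_g\Big\|+\Big(\sum_g\|\Psi_g\|^2\Big)^{1/2}=O_p(G^{(1+\tau)/2}).
\end{gather*}
Therefore $G(\widehat\theta_j-\theta_j)=\sum_g\xi_g+o_p(\sqrt G)$ and $\widehat\theta-\theta=O_p(G^{(\tau-1)/2})$. Since $\widehat\Psi_g=\Psi_g-N_g^{-\gamma}\Xi_g(\widehat\theta-\theta)$, we also have
\[
\Big(\sum_g\|\widehat\Psi_g-\Psi_g\|^2\Big)^{1/2}=O_p(G^{(1-\tau)/2}).
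\]

Both variance estimators have the form $G^{-2}\sum_g(\widehat Q_g^{-1}\widehat\Psi_g)(\widehat Q_g^{-1}\widehat\Psi_g)'$. For the analytic estimator, $\widehat Q_g=\widehat Q$. For the jackknife, $\widehat Q_g=\widehat Q-N_g^{-\gamma}\Xi_g/G$. In both cases, $\max_g\|\widehat Q_g-Q_\gamma\|=O_p(G^{-\tau})$. By the triangle inequality, $G$ times the standard error equals $(\sum_g\xi_g^2)^{1/2}+o_p(\sqrt G)$. The lemma now follows from \eqref{e:selfnorm}.
\end{proof}

For Theorem \ref{t:main}(i), take a finite $p\in(\alpha/(\alpha-2),q]$ in Lemma \ref{l:moment}, and apply Lemma \ref{l:clt} with $\Delta=D$.

For Theorem \ref{t:kl}(i), take $p>\alpha/(\alpha-2)$ so close to $\alpha/(\alpha-2)$ that $\beta+2\gamma+(1-\kappa)q/p>2$. Lemma \ref{l:moment} gives the required moment bound with $\Delta(n)=n^{1-(1-\kappa)q/p}$. Moreover, $n^{1-2\gamma}\Delta(n)\Hb(n)\to0$, so Lemma \ref{l:clt} applies. \qed

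\subsection{Proof of Theorems \ref{t:main}(ii) and \ref{t:kl}(ii)}\label{p:fail}

Throughout, $X_{gi}=1$, $\theta=0$, and $\sigma^2\in(0,\infty)$ is the variance of $F$. A \emph{block} of length $m$ is a random vector $(\zeta_1,\dots,\zeta_m)$ together with an event $\mathcal E$ of probability $p_m\in(0,1)$. We require the following:
\begin{itemize}
\item each $\zeta_i$ has distribution $F$;
\item $\E[\zeta_i\mid\mathcal E^c]=-\delta_m<0$ for every $i$;
\item $\Var(\zeta_1+\dots+\zeta_l\mid\mathcal E^c)\le Cl$ for every $l\le m$.
\end{itemize}
Given lengths $m_k$ with $m_{k+1}>2m_k$, we build an error sequence as follows. The positions in $(m_k,2m_k]$ carry a block of length $m_k$. Every other position carries a draw from $F$. All blocks and draws are independent.

The resulting law satisfies Assumption \ref{a:main}. In particular, part 4 holds because the first error is independent of the rest.

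\begin{lemma}\label{l:blocks}
Suppose that blocks are given for an infinite set of lengths $m$, along which
\begin{equation}\label{e:u}
u_m:=m^{2-2\gamma}\delta_m^2\Hb(m)\to0
\qquad\text{and}\qquad
u_m/p_m\to\infty .
\end{equation}
Then $m_1,m_2,\dots$ can be chosen so that the resulting law breaks the $t$-test. Each $m_k$ may be any member of the set that is sufficiently large given its predecessors.
\end{lemma}

\begin{proof}
\emph{Adding one block.} Fix $m_1,\dots,m_{k-1}$. Let $U^0_{gi}$ and $\Psi^0_g$ be the errors and weighted scores when only these blocks are present. The $\Psi_g^0$ are i.i.d.\ with mean zero. Their variance $v$ is positive and satisfies
\[
v\le\sigma^2\Big(\E N_g+\sum_{l<k}m_l^2\Big)<\infty .
\]
Replace the positions in $(m,2m]$ by an independent block, and let $m\to\infty$. Set
\[
\omega=\min\{(u_m/p_m)^{1/2},\log m\},\qquad
G=\Big\lceil\frac{\omega}{u_m\Hb(m)}\Big\rceil,\qquad K=G\Hb(m).
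\]
Then $\omega\to\infty$, $K\sim\omega/u_m\to\infty$, and $Kp_m\to0$. Since $m\Hb(m)\to0$, we also have $G\ge m$ for large $m$.

The probability that $\mathcal E$ occurs in some cluster with $N_g>m$ is at most $Kp_m$. We may therefore draw every new block from its conditional law given $\mathcal E^c$. This changes the law of the observed sample by $o(1)$ in total variation.

Let $n_g=\min\{(N_g-m)_+,m\}$ be the number of observed positions in the new block. Then $\Psi_g=\Psi_g^0-d_g+e_g$, where
\[
d_g=\delta_mN_g^{-\gamma}n_g,\qquad
e_g=N_g^{-\gamma}\sum_{i\le n_g}(\zeta_{gi}+\delta_m-U^0_{g,m+i}).
\]
The $e_g$ are i.i.d.\ with mean zero, and $\E e_g^2\le C\,\E[N_g\mathbf 1\{N_g>m\}]\to0$. Thus $\sum_ge_g$ and $(\sum_ge_g^2)^{1/2}$ are both $o_p(\sqrt G)$.

Next,
\[
\tfrac14\delta_mm^{1-\gamma}\mathbf 1\{2m<N_g\le4m\}\le d_g\le\delta_mm^{1-\gamma}\mathbf 1\{N_g>m\}.
\]
The upper bound gives $\E d_g^2\le u_m\to0$. By regular variation, $\P(2m<N_g\le4m)/\Hb(m)\to2^{-\beta}-4^{-\beta}>0$. Since $K\to\infty$, the binomial law of large numbers applies to both indicators. With probability tending to one, $\sum_gd_g$ therefore lies between two positive constant multiples of
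\[
K\delta_mm^{1-\gamma}=\sqrt{GKu_m}\sim\sqrt{G\omega}.
\]
As $\sum_g\Psi^0_g=O_p(\sqrt G)$ and $\omega\le\log G$, we obtain
\begin{equation}\label{e:drift}
\frac{\sum_g\Psi_g}{\sqrt G}\stackrel{p}{\to}-\infty,\qquad
\sum_g\Psi_g=O_p(\sqrt{G\log G}),\qquad
\sum_g(\Psi_g-\Psi_g^0)^2=o_p(G).
\end{equation}

The residual scores are $\widehat\Psi_g=\Psi_g-h_g\sum_{g'}\Psi_{g'}$, where $h_g=N_g^{1-\gamma}/\sum_{g'}N_{g'}^{1-\gamma}\le N_g/G$. For $1<b<\min\{\beta,2\}$, we have $(\sum_gh_g^2)^{1/2}=O_p(G^{1/b-1})$. Hence \eqref{e:drift} implies $\sum_g(\widehat\Psi_g-\Psi^0_g)^2=o_p(G)$. The law of $\Psi^0_g$ is fixed and has a finite variance, so
\[
G^{-1}\sum_g\widehat\Psi_g^2\stackrel{p}{\to}v,\qquad
G^{-1}\max_g\widehat\Psi_g^2\stackrel{p}{\to}0 .
\]
The analytic statistic is $\sum_g\Psi_g/(\sum_g\widehat\Psi_g^2)^{1/2}$. The jackknife replaces $\widehat\Psi_g$ by $\widehat\Psi_g/(1-h_g)$, and $\max_gh_g\stackrel{p}{\to}0$. Both statistics thus tend to $-\infty$ in probability, and the ratio in \eqref{e:break} tends to zero.

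\emph{Passing to one law.} Consider the event that both statistics are below $-k$ and the ratio in \eqref{e:break} is below $1/k$. Choose $m_k$, with its corresponding $G_k\ge k$, so large that this event has probability at least $1-1/k$ under the law with $k$ blocks. At the next stage, require also that $G_k\Hb(m_{k+1})\le1/k$. A sample of $G_k$ clusters then reaches a later block with probability at most $1/k$. Under the law with all the blocks, the event has probability at least $1-2/k$. This proves \eqref{e:break}.
\end{proof}

\paragraph{Blocks for Theorem \ref{t:main}(ii).}
Let $f(m)=m^{1-2\gamma}D(m)\Hb(m)$. Since $\Gamma=\infty$, we have $f(m)\to\infty$ along some sequence. Since $f(m+1)\ge(1+o(1))f(m)$, we may take these $m$ to be even. For some $a>0$ and all large $m$, we have $m\Hb(m)\le m^{-a}$. Along the sequence, it follows eventually that $f(m)\le D(m)$ and $D(m)\ge m^a$. Define
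\[
w=\lceil f(m)^{2/3}\rceil,\qquad p_m=\frac1{w+1},\qquad
\ell=\Big\lfloor\frac{\sqrt{mD(m)}}{4w}\Big\rfloor .
\]
As $f(m)\le D(m)\le m$, we have $\ell\to\infty$ and $w\ell\le m/4$.

Draw a uniformly random arrangement of $m$ signs. Let the number of plus signs be $m/2+w\ell$ on $\mathcal E$, and $m/2-\ell$ on $\mathcal E^c$. The expected number is exactly $m/2$, so each sign is fair. Given the signs and whether $\mathcal E$ occurs, draw the $\zeta_i$ independently. For a plus sign, use $F$ conditioned to lie above a fixed median. For a minus sign, use $F$ conditioned to lie below it. Then $\zeta_i\sim F$.

Let $\mu>0$ be the mean of the upper half of $F$. The lower half has mean $-\mu$, so $\delta_m=2\mu\ell/m$. Given $\mathcal E^c$, the signs are negatively correlated, and each half of $F$ has second moment at most $2\sigma^2$. The conditional variance of a sum of $l$ terms is therefore at most $(2\sigma^2+\mu^2)l$. Finally,
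\[
u_m=4\mu^2\ell^2m^{-2\gamma}\Hb(m)\sim\frac{\mu^2f(m)}{4w^2}\sim\frac{\mu^2}{4}f(m)^{-1/3},
\qquad
\frac{u_m}{p_m}\sim\frac{\mu^2}{4}f(m)^{1/3}.
\]
Thus \eqref{e:u} holds.

It remains to bound the density. Consider a point with $x$ plus signs, where $x$ is one of the two possible counts. The density of the block with respect to $F^{\otimes m}$ is at most $2^m/\binom mx$ at this point. The binomial law with parameters $m$ and $x/m$ gives mass at least $1/(m+1)$ to its mode $x$. Also, the Kullback--Leibler divergence of a Bernoulli$(x/m)$ law from a fair one is at most $4(x/m-1/2)^2$. Consequently, for large $m$,
\[
2^m\Big/\binom mx\le(m+1)\exp\{4(x-m/2)^2/m\}\le(m+1)e^{D(m)/4}\le e^{D(m)/2}.
\]
Integrating out coordinates preserves this bound. In Lemma \ref{l:blocks}, require that $D(m_{k+1})\ge2D(m_k)$. Then $I_\infty(n)=0$ for $n\le m_1$. For $m_k<n\le m_{k+1}$, independence of the blocks gives
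\[
I_\infty(n)\le\sum_{l\le k}D(m_l)/2\le D(m_k)\le D(n).
\]
This proves Theorem \ref{t:main}(ii).

\paragraph{Blocks for Theorem \ref{t:kl}(ii).}
Put $\rho=2-2\gamma-\beta$. The condition $\chi<2$ says that $\rho>q(1-\kappa)(1-2/\alpha)\ge0$. We can therefore choose $\nu$ with
\[
\max\Big\{q(1-\kappa),\ \frac{\rho}{2-2/\alpha}\Big\}<\nu<\frac{\rho}{1-2/\alpha}.
\]
Let $p_m=m^{-\nu}$, and let $x_m$ satisfy $1-F(x_m)=p_m$. On $\mathcal E$, draw the $\zeta_i$ independently from $F$ conditioned on $(x_m,\infty)$. On $\mathcal E^c$, draw them independently from $F$ conditioned on $(-\infty,x_m]$. Then $\zeta_i\sim F$. Given $\mathcal E^c$, a sum of $l$ terms has variance at most $l\sigma^2/(1-p_m)$.

Since $F$ has mean zero, Karamata's theorem gives
\[
\delta_m=\frac1{1-p_m}\int_{x_m}^\infty x\,dF(x)\sim\frac{\alpha}{\alpha-1}\,p_mx_m=m^{-\nu(1-1/\alpha)+o(1)} .
\]
Hence
\[
u_m=m^{\rho-\nu(2-2/\alpha)+o(1)}\to0,\qquad
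u_m/p_m=m^{\rho-\nu(1-2/\alpha)+o(1)}\to\infty,
\]
which is \eqref{e:u}.

For $1\le l\le m$, the density of the first $l$ terms equals $p_m^{1-l}$ on $\mathcal E$ and $(1-p_m)^{1-l}$ on $\mathcal E^c$. For large $m$, the $L^q$ norm of its logarithm is at most
\[
mp_m^{1/q}\log(1/p_m)+2mp_m\le m^{1-\nu/q}(\nu\log m+2)=o(m^\kappa).
\]
In Lemma \ref{l:blocks}, require that this bound be at most $\epsilon2^{-k}m_k^\kappa$ at $m=m_k$. The log density of the first $n$ errors is the sum of the log densities of the blocks that they reach. Minkowski's inequality therefore gives
\[
I_q(n)\le\sum_{k:\,m_k<n}\epsilon2^{-k}m_k^\kappa\le\epsilon n^\kappa .
\]
This proves Theorem \ref{t:kl}(ii). \qed

\end{document}
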